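# Certifying the Nonzero Multipliers of a Polyhedral Projection: Nearly Tight Matrix–Vector Bounds under Dual Degeneracy

Claude

*Autonomous unpublished manuscript*

**Abstract** Duality-gap screening can prove that a multiplier of a polyhedral projection problem is zero, nonnegative or nonpositive. We ask what it costs to prove that it is nonzero at every dual solution, when cost is the number of products with the constraint matrix and its transpose. Suppose that the dual solution set is bounded and has dimension $d$, and that the dual grows quadratically with condition number $\kappa$. Given estimates of the growth constant and of the size of the multipliers, a randomized algorithm encloses the whole dual solution set to a prescribed accuracy. It uses $\sqrt\kappa\,(d+\log(1/\delta))$ products, up to logarithmic factors in the size and accuracy parameters. The enclosure fails with probability at most $\delta$, even if the estimates are wrong. For $\delta\le 2^{-7}$ and $\kappa$ at least a constant multiple of $\log^2(d+2)$, we prove that every rule with this safety guarantee needs $\Omega(\sqrt\kappa\,(d+\log(1/\delta)))$ products in the worst case, even to certify only the multipliers with inverse-polynomial margins.

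**Keywords** Polyhedral projection · Safe screening · Dual degeneracy · Duality gap · Matrix–vector complexity

## 1 Introduction

We study the projection of a point $y\in\mathbb R^n$ onto a nonempty polyhedron,

$$\min\Big\{P(x):=\tfrac12\|x-y\|^2:\ x\in\Omega\Big\},\qquad \Omega:=\{x\in\mathcal X:\ l\le Ax\le u\}.\tag{1.1}$$

Here $A\in\mathbb R^{m\times n}$ with $m\ge2$, the bounds $l<u$ are finite, and $\mathcal X$ is a possibly unbounded box. The solution is denoted by $x^*$.

### 1.1 The Dual Problem and Previous Works

Put $\mathcal Z:=[l,u]$ and $\mathcal L(x,z;\lambda):=P(x)-\lambda^T(Ax-z)$. The dual problem is to minimize

$$D(\lambda):=-\min_{\mathcal X\times\mathcal Z}\mathcal L(\cdot,\cdot;\lambda)=f(\lambda)+\psi(\lambda),\tag{1.2}$$

where $f(\lambda):=\max_{x\in\mathcal X}\{\lambda^TAx-P(x)\}$ and $\psi(\lambda):=\max_{z\in\mathcal Z}(-\lambda^Tz)$. With $x(\lambda):=\Pi_{\mathcal X}(y+A^T\lambda)$, the gradient $\nabla f(\lambda)=Ax(\lambda)$ is $\|A\|^2$-Lipschitz. The minimum value is $D^*=-P(x^*)$. The minimizers form a nonempty polyhedron $\Lambda$, on which $x(\lambda)=x^*$.

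Hager and Zhang [11] solve (1.2) by a first-order method with an active set phase. Wang, Shen, Zhang and Yang [20] accelerate dual methods by the Duality-Gap-Active-Set strategy (DGASS), which descends from the gap safe rules [9]. DGASS places $x^*$ in a ball and deduces statements of the form $\lambda_j=0$, $\lambda_j\ge0$ or $\lambda_j\le0$. The time that such rules take to find the zeros is analyzed in [16].

These tests do not show that $\lambda_j\neq0$, that is, that a constraint is really needed. The "safe keeping" rules of Shibagaki et al. [17] do this for learning problems whose primal and dual are both strongly convex with known moduli. In (1.2) no such modulus is available, and $\Lambda$ need not be a single point. Newton methods for this degenerate case are developed in [6]. We ask how much work it takes to *certify* the nonzero multipliers.

### 1.2 Our Contributions

We count products with $A$ and $A^T$, in exact arithmetic. Let $\Lambda$ be bounded with dimension $d$, and let $\kappa$ be the condition number of Definition 2.2. Computing one approximate multiplier takes $\sqrt\kappa$ products times a logarithm, whatever the value of $d$. We show that certification is harder by a factor of about $d$.

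- **Upper bound (Theorem 3.2).** Given valid estimates of the growth constant and of the radius of $\Lambda$, Algorithm 1 encloses $\Lambda$ to accuracy $\gamma$ with
$$O\big(\sqrt\kappa\,[(1+d\log m)\log M+\log(1/\delta)]\big)$$
products, where $M$ is the scale parameter (2.2). It needs no feasible point, strict complementarity, linear independence or knowledge of $d$. Its error probability is at most $\delta$ even when the estimates are wrong (Theorem 3.1).
- **Lower bound (Theorem 4.1).** For $\delta\le2^{-7}$ and $\kappa\ge C\log^2(d+2)$, every rule with error probability at most $\delta$ needs $\Omega(\sqrt\kappa\,(d+\log(1/\delta)))$ products on some instances with $M$ polynomial in $m$.

Testing with a random vector is classical in linear algebra [7, 8, 13], and our halving of residuals is the iteration in Graves' open mapping theorem [10]. The main new step in the algorithm is to learn the directions of $\Lambda$ from the tests that fail.

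The lower bound uses the hidden Wishart technique of Braverman et al. [2]; see also [3, 19]. Earlier bounds include $\Omega(\sqrt\kappa\log(1/\varepsilon))$ for solving one positive definite system to accuracy $\varepsilon$ [5], and a bound proportional to the dimension of the eigenspace for principal component analysis [18]. To our knowledge, neither of our two bounds was known for certifying multipliers.

### 1.3 Organization of the Paper

Section 2 defines safe rules and introduces shifted duality gaps. The algorithm is presented and analyzed in Sect. 3. Section 4 proves the lower bound, and Sect. 5 concludes.

## 2 Safe Detection of Essential Constraints

### 2.1 Essential Constraints and Safe Rules

The *margin* of row $j$ is $\min_{\lambda\in\Lambda}|\lambda_j|$. The row is *essential* if its margin is positive. By the optimality conditions, this happens exactly when deleting the row changes $x^*$.

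**Definition 2.1** A *rule* is given $y,l,u,\mathcal X$ and a number $L$. It accesses $A$ through adaptively chosen products with $A$ and $A^T$, may use randomness, and outputs a list of rows. It is *$\delta$-safe* if, on every instance with $\|A\|^2\le L$, it lists a nonessential row with probability at most $\delta$.

Write $\mathcal B(t)$ for the closed ball of radius $t$ about the origin.

**Definition 2.2** Let $0<\mu\le L$. An instance is *$(\mu,R,d)$-regular* if $\|A\|^2\le L$, $\Lambda\subseteq\mathcal B(R)$, $\dim\Lambda\le d$, and

$$D(w)-D^*\ge\tfrac\mu2\min\{\operatorname{dist}(w,\Lambda),R\}^2\quad\text{for all }w.\tag{2.1}$$

Its condition number is $\kappa:=L/\mu$.

By convexity, it suffices to check (2.1) when $\operatorname{dist}(w,\Lambda)\le R$. If some $x^0\in\mathcal X$ has $l<Ax^0<u$, as assumed in [20], then $\Lambda$ is bounded. In that case (2.1) holds for some $\mu>0$, because $D$ is convex and piecewise quadratic [14]. For a target margin $0<\gamma\le R$, we set

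$$M:=m+\kappa+\frac R\gamma+\frac{\|u-l\|}{L\gamma}.\tag{2.2}$$

The following observation explains why we allow randomness.

**Proposition 2.1** *On every instance with $\|A\|^2\le L$, a deterministic $0$-safe rule that makes $q$ products lists at most $q+1$ rows.*

***Proof*** Let $V$ be spanned by $x^*$, the vectors multiplied by $A$, and the results of the products with $A^T$. The matrix $A':=A\Pi_V$ gives the same answers as $A$. It has no larger norm, has rank at most $q+1$, and keeps $x^*$ feasible.

Take a multiplier $\lambda$ for the instance with matrix $A'$. By Carathéodory's theorem, $A'^T\lambda=A'^T\lambda'$ for some $\lambda'$ with at most $q+1$ nonzero entries, each having the sign of the corresponding entry of $\lambda$. Then $\lambda'$ is also a multiplier, so this instance has at most $q+1$ essential rows. The rule outputs the same list for $A$ and $A'$. □

### 2.2 Shifted Duality Gaps

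Fix $\lambda\in\mathbb R^m$, and for $(x,z)\in\mathcal X\times\mathcal Z$ define

$$G(x,z):=\mathcal L(x,z;\lambda)+D(\lambda).$$

This is the duality gap at $(x,\lambda)$ of the problem in which both $l$ and $u$ are shifted by $Ax-z$.

**Lemma 2.1** *For $(x,z)\in\mathcal X\times\mathcal Z$ and $w\in\Lambda$,*

$$G(x,z)\ge\tfrac12\|x-x(\lambda)\|^2\qquad\text{and}\qquad(Ax-z)^T(w-\lambda)\le G(x,z).$$

***Proof*** The function $\mathcal L$ is separable in $x$ and $z$ and is $1$-strongly convex in $x$. This gives the first inequality. The second follows from

$$D(\lambda)\ge D(w)\ge-\mathcal L(x,z;w)=-\mathcal L(x,z;\lambda)+(Ax-z)^T(w-\lambda).\qquad□$$

Thus a shifted problem with a small gap supplies a half-space containing $\Lambda$, whose normal is the shift.

## 3 An Enclosure Algorithm

We use the following guarantee for FISTA [1, Theorem 4.4]. Consider the sum of a convex function with $L'$-Lipschitz gradient and a closed proper convex function. From any starting point at distance $t$ from a minimizer, $T$ steps leave an objective error of at most $2L't^2/(T+1)^2$.

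Given $L$, estimates $\mu\le L$ and $R$, a target $\gamma\le R$, and $\delta\in(0,1)$, set $\kappa:=L/\mu$ and

$$\beta:=2^{-13},\quad\sigma:=\beta\mu,\quad\rho:=\min\Big\{\frac{\gamma}{8\sqrt\kappa},\frac{\mu\gamma^2}{128\|u-l\|}\Big\},\quad\tau:=\frac{2\rho}{m^3},\quad p:=\Big\lceil\frac{2\log(1/\delta)}{\log m}\Big\rceil.$$

Note that $\log(R/\tau)=O(\log M)$.

### 3.1 The Cut Subproblem

The algorithm keeps a center $\lambda$ and a subspace $N\subseteq\mathbb R^m$. It stores $A^T\lambda$ and the images under $A^T$ of a basis of $N$. Its aim is to prove that $\Lambda$ lies near $\lambda+N$.

For a unit vector $h\in N^\perp$, put $v(x,z):=\tau h-(Ax-z)/\sigma$ and consider

$$\min\Big\{F(x,z):=G(x,z)+\tfrac\sigma2\|v(x,z)\|^2:\ (x,z)\in\mathcal X\times\mathcal Z,\ Ax-z\in N^\perp\Big\}.\tag{3.1}$$

This convex quadratic program is bounded below, and $(x^*,Ax^*)$ is feasible, so it has a minimizer.

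The procedure $\mathrm{Cut}(h)$ applies $\lceil2^{16}\sqrt\kappa\rceil$ steps of FISTA to (3.1) in the variables $(\sqrt L\,x,z)$, starting from $(x(\lambda),Ax(\lambda))$. The smooth part is $\frac\sigma2\|v\|^2$, whose gradient is $(2/\sigma)$-Lipschitz in these variables and costs two products. The proximal step involves only $G$ and the constraints. These are determined by the stored vectors, so the step costs no product.

Let $(x,z)$ be the last iterate and $v:=v(x,z)\in N^\perp$.

- If $F(x,z)\le\sigma\tau^2/8$, the call *accepts* and returns $a:=h-v/\tau$.
- Otherwise it *rejects* and returns $v$, or $h$ if $v=0$.

**Lemma 3.1** *On any instance, an accepting call returns $a\in N^\perp$ such that $\|a-h\|\le\frac12$ and $a^T(w-\lambda)\le\tau/8$ for all $w\in\Lambda$.*

***Proof*** Both terms of $F$ are nonnegative, so $\|v\|\le\tau/2$ and $G(x,z)\le\sigma\tau^2/8$. Since $a=(Ax-z)/(\sigma\tau)$, Lemma 2.1 gives the claim. □

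On a regular instance, a rejection reveals a direction in which $\Lambda$ extends.

**Lemma 3.2** *Assume that the instance is $(\mu,R,d)$-regular and that*

$$\operatorname{dist}(\lambda,\Lambda)\le\beta\tau,\qquad D(\lambda)-D^*\le\beta\sigma\tau^2.\tag{3.2}$$

*If $\mathrm{Cut}(h)$ rejects, then there is $e\in\Lambda-\Lambda$ with*

$$\|\Pi_{N^\perp}e\|\ge\tau/10,\qquad\|\Pi_{N^\perp}e-v\|\le\tau/30.$$

*In particular, $v\ne0$.*

***Proof*** Let $(x^\circ,z^\circ)$ solve (3.1), with value $F^\circ$, and put $v^\circ:=v(x^\circ,z^\circ)$. We have

$$F^\circ\le F(x^*,Ax^*)=D(\lambda)-D^*+\sigma\tau^2/2\le\sigma\tau^2.$$

Hence $\|x^\circ-x(\lambda)\|^2\le2\sigma\tau^2$ by Lemma 2.1, and $\|Ax^\circ-z^\circ\|\le3\sigma\tau$. As $\sigma\le\beta L$, it follows that $\|z^\circ-Ax(\lambda)\|\le2\tau\sqrt{L\sigma}$.

The squared initial distance in FISTA is therefore at most $6L\sigma\tau^2$, and its guarantee yields $F(x,z)-F^\circ\le\beta\sigma\tau^2$. Since $F(x,z)-F^\circ\ge\frac\sigma2\|v-v^\circ\|^2$, we obtain

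$$\|v-v^\circ\|\le2^{-6}\tau.\tag{3.3}$$

The constraints of (3.1) are polyhedral. Hence there is a multiplier $n^\circ\in N$ such that $(x^\circ,z^\circ)$ minimizes $\mathcal L(\cdot,\cdot;w^\circ)$ over $\mathcal X\times\mathcal Z$, where $w^\circ:=\lambda+v^\circ+n^\circ$. Substituting $Ax^\circ-z^\circ=\sigma(\tau h-v^\circ)\in N^\perp$ into $D(w^\circ)=-\mathcal L(x^\circ,z^\circ;w^\circ)$ gives

$$F^\circ=D(\lambda)-D(w^\circ)+\sigma\tau h^Tv^\circ-\tfrac\sigma2\|v^\circ\|^2.\tag{3.4}$$

Since $F^\circ\ge0$, (3.4) and (3.2) give $D(w^\circ)-D^*\le\sigma\tau^2$. Then (2.1) gives $\operatorname{dist}(w^\circ,\Lambda)\le2^{-6}\tau$. Rejection implies $F^\circ>(\frac18-\beta)\sigma\tau^2$, so (3.4) also gives $\|v^\circ\|\ge(\frac18-2\beta)\tau$.

Take $e:=\Pi_\Lambda w^\circ-\Pi_\Lambda\lambda$. Because $\Pi_{N^\perp}(w^\circ-\lambda)=v^\circ$, we have $\|\Pi_{N^\perp}e-v^\circ\|\le(2^{-6}+\beta)\tau$. Combining this with (3.3) and the bound on $\|v^\circ\|$ proves both inequalities. □

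### 3.2 The Algorithm

---

**Algorithm 1: Enclosure of $\Lambda$**

1. Starting from $0$, make $\lceil\log_2(R/(\beta\tau))\rceil$ consecutive runs of FISTA on $D$, each of $\lceil4\sqrt\kappa\rceil$ steps. Call the result $\lambda$, and set $N:=\{0\}$.
2. Until $p$ probes have succeeded in total, or $N=\mathbb R^m$, perform the following *probe*.
   - Draw $g$ uniformly from the unit sphere of $N^\perp$.
   - First for $r:=g$ and then for $r:=-g$, call $\mathrm{Cut}(r/\|r\|)$ repeatedly while $\|r\|>1/(2m^3)$. After an acceptance, replace $r$ by $r-\|r\|a$. After a rejection, add the returned vector to $N$ and abandon the probe.
   - The probe *succeeds* if it is not abandoned.
3. With $\epsilon:=\|u-l\|\rho+L\rho^2/2$, return
$$\mathcal R:=\{w\in\lambda+N:\ D(w)\le D(\lambda)+\epsilon\}+\mathcal B(\rho).$$
List every row $j$ such that $w_j\ne0$ for all $w\in\mathcal R$.

---

***Remark 3.1*** On $\lambda+N$, the function $D$ can be evaluated from the stored vectors. Step 3 therefore requires no product.

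***Remark 3.2*** Each acceptance at least halves $\|r\|$, so a probe makes $O(\log m)$ calls. Each abandoned probe increases $\dim N$, so there are at most $m+p$ probes.

### 3.3 Safety and Complexity Analysis

**Theorem 3.1** *On every instance with $\|A\|^2\le L$, whether or not it is regular, Algorithm 1 returns $\mathcal R\supseteq\Lambda$ with probability at least $1-\delta$. In particular, it is $\delta$-safe.*

***Proof*** Call a probe *misleading* if it succeeds although $\Lambda\not\subseteq\lambda+N+\mathcal B(\rho)$ for the current $N$. Condition on the history before a probe, and suppose that this inclusion fails. Before $g$ is drawn, fix $w\in\Lambda$ such that $\bar w:=\Pi_{N^\perp}(w-\lambda)$ has norm greater than $\rho$.

If the probe succeeds, each of $\pm g$ has been written as $\sum_i\|r_i\|a_i+r$. All these vectors lie in $N^\perp$, and $\sum_i\|r_i\|\le2$ and $\|r\|\le1/(2m^3)$. By Lemma 3.1,

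$$|g^T\bar w|\le\frac\tau4+\frac{\|\bar w\|}{2m^3}\le\frac{\|\bar w\|}{m^3}.$$

A coordinate of a uniform unit vector in dimension at most $m$ lies in $[-t,t]$ with probability at most $t\sqrt m$. So each probe is misleading with conditional probability at most $m^{-5/2}$.

The subspaces are nested. If the inclusion fails for the final $N$, there were therefore $p$ misleading probes. This has probability at most

$$\binom{m+p}{p}m^{-5p/2}\le(m+1)^pm^{-5p/2}\le m^{-p/2}\le\delta.$$

Otherwise, for every $w\in\Lambda$ there is $e\in\mathcal B(\rho)$ with $w+e\in\lambda+N$. Since $\nabla f(w)=Ax^*\in\mathcal Z$ and $\psi$ is subadditive,

$$D(w+e)\le D^*+\max_{z\in\mathcal Z}(Ax^*-z)^Te+\tfrac L2\rho^2\le D(\lambda)+\epsilon.$$

Hence $w\in\mathcal R$. □

**Theorem 3.2** *Suppose that the instance is $(\mu,R,d)$-regular. For every outcome of its random choices, Algorithm 1 returns $\mathcal R\subseteq\Lambda+\mathcal B(\gamma/2)$ and lists every row of margin at least $\gamma$. The number of products is*

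$$O\big(\sqrt\kappa\,[(1+d\log m)\log M+\log(1/\delta)]\big).$$

***Proof*** A run in Step 1 that starts at distance $t\le R$ from $\Lambda$ ends with objective error at most $\frac\mu2(t/2)^2$. By (2.1), it ends at distance at most $t/2$. Thus Step 1 achieves (3.2) with $O(\sqrt\kappa\log M)$ products.

The choice of $\rho$ gives $\epsilon\le\mu\gamma^2/64$, and (3.2) gives $D(\lambda)-D^*\le\mu\gamma^2/64$. By (2.1), every $w$ with $D(w)\le D(\lambda)+\epsilon$ lies within $\gamma/4$ of $\Lambda$. Since $\rho\le\gamma/8$, the claims about $\mathcal R$ and the list follow.

It remains to count the rejections. Let $\mathcal U$ be the span of $\Lambda-\Lambda$, put $\eta:=\tau/(60R)$, and define on $\mathcal U$ the quadratic form

$$Q_N(e):=\|\Pi_{N^\perp}e\|^2+\eta^2\|e\|^2.$$

Its eigenvalues lie in $[\eta^2,1+\eta^2]$. A rejection replaces $N$ by $N':=N+\mathbb Rv$, and $Q_{N'}\le Q_N$ on all of $\mathcal U$. The vector $e$ of Lemma 3.2 has $\|e\|\le2R$, so

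$$Q_{N'}(e)\le2(\tau/30)^2\le\tfrac14(\tau/10)^2\le\tfrac14Q_N(e).$$

Thus all eigenvalues of $Q_{N'}$ relative to $Q_N$ are at most $1$, and one is at most $1/4$. Each rejection therefore divides the determinant by at least $4$. There are at most $d\log_4(1+\eta^{-2})=O(d\log M)$ rejections, and none if $\mathcal U=\{0\}$.

Hence there are $p+O(d\log M)$ probes, each costing $O(\sqrt\kappa\log m)$ products. Finally, $p\log m\le2\log(1/\delta)+\log m$. □

## 4 Lower Bounds

Throughout this section $\ell\ge2$ and $r\ge4$ are integers, and

$$\bar n:=\ell r,\qquad k:=\bar n-r,\qquad s:=1/(6\ell).$$

Let $Z$ be a $k\times\bar n$ standard Gaussian matrix, and put $W:=ZZ^T$ and $\hat Z:=Z/\sqrt{\bar n}$. We call $Z$ *good* if all singular values of $\hat Z$ lie in $[s,4]$. By [4, Theorem II.13] and [12, Proposition 10.4],

$$\mathbb P(\|\hat Z\|>4)\le e^{-2\bar n},\qquad\mathbb P(\sigma_{\min}(\hat Z)<s)\le2^{-(r+1)}.\tag{4.1}$$

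We also use three standard facts about a $k\times k$ Wishart matrix $W$ with $\nu$ degrees of freedom [15, Sect. 3.2].

- Its density is proportional to $(\det W)^{(\nu-k-1)/2}e^{-\operatorname{tr}W/2}$.
- Its determinant is a product of independent variables $\chi^2_\nu,\dots,\chi^2_{\nu-k+1}$.
- The inverse of a $j\times j$ principal block of $W^{-1}$ is Wishart with $\nu-k+j$ degrees of freedom.

In lower bounds we condition on the random choices of the rule, and stop it after its allotted number of products.

### 4.1 The Hidden Block

The next lemma is a rectangular, two-sided version of the argument in [2].

**Lemma 4.1** *Let a deterministic procedure make $q<k$ adaptive products with $Z$ and $Z^T$. There is a $\sigma$-field $\mathcal F$ that determines all the answers, such that*

$$U^TZV=\begin{pmatrix}I&0\\J_1&I\end{pmatrix}\begin{pmatrix}Z_0&0\\0&\tilde Z\end{pmatrix}\begin{pmatrix}I&J_2\\0&I\end{pmatrix}.\tag{4.2}$$

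*Here $U,V,J_1,J_2,Z_0$ are $\mathcal F$-measurable, $U$ and $V$ are orthogonal, and $Z_0$ is an invertible $q\times q$ matrix. The matrix $\tilde Z$ is standard Gaussian of size $(k-q)\times(\bar n-q)$ and is independent of $\mathcal F$.*

***Proof*** Identity (4.2) says that the first $q$ rows and columns of $U^TZV$ are known and that the Schur complement of its leading block is $\tilde Z$. We use induction on $q$.

By (4.2), a new product with $Z^T$ reduces to a product of $\tilde Z^T$ with a known vector. Rotate the rows of $\tilde Z$ so that this vector is a multiple of $e_1$, and reveal the first row. Rotate the columns so that this row becomes $(\alpha,0)$, with $\alpha>0$ almost surely. Then reveal the first column.

Each rotation is independent of the unrevealed entries on which it acts. So $\tilde Z$ has become $\begin{pmatrix}\alpha&0\\ *&Z'\end{pmatrix}$, where $Z'$ is standard Gaussian and independent of everything revealed. The new Schur complement is $Z'$. A product with $Z$ is handled by transposition. □

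### 4.2 Dependence on the Error Probability

**Proposition 4.1** *Let $r\ge7$ be odd and $\delta\le2^{-r}$. There is a family of $(s^2,2,0)$-regular instances with $L=16$ and $m=k+1$, in which every row has margin at least $1/(2\sqrt m)$, with the following property. If a $\delta$-safe rule lists all rows within $q$ products with probability at least $3/4$ on every member, then $q>k/2$.*

***Proof*** Let $\mathbf e:=\mathbf 1/\sqrt m$, and let the columns of $Q$ be an orthonormal basis of $\mathbf e^\perp$. Put $\eta:=s^2/(2\sqrt m)$. Take $\mathcal X$ to be the whole space and

$$A:=[\,\mathbf e\ \ Q\hat Z\,],\qquad y:=-2e_1,\qquad l:=-\mathbf e+\eta Qe_1,\qquad u:=9\cdot\mathbf 1.$$

The origin is strictly feasible, so $\|x^*\|\le2$. If $\|\hat Z\|\le4$, no upper bound is active. In that case all rows are essential exactly when the solution

$$\lambda^\sharp=\mathbf e+\eta\,Q(\hat Z\hat Z^T)^{-1}e_1$$

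of $A(y+A^T\lambda)=l$ is positive. For good $Z$, we have $\|\lambda^\sharp-\mathbf e\|\le1/(2\sqrt m)$ and $D$ is $s^2$-strongly convex. These instances form the family.

Suppose $q\le k/2$, and let $\mathcal E$ be the event that the rule lists all rows within $q$ products. By (4.1), $\mathbb P(\mathcal E)\ge1/2$. Draw an independent vector $g\sim\mathcal N(0,I_k)$, hidden from the rule, and put

$$\mathcal H_t:=\{\|Z^+g\|>t\},$$

where $Z^+$ is the pseudoinverse. We estimate $\mathbb P(\mathcal E\mid\mathcal H_t)$ in two ways as $t\to\infty$.

*Estimate from below.* The variable $\|Z^+g\|$ has the law of $\chi_k/\chi_{r+1}$, with independent numerator and denominator. Split $U^Tg=(g_1,g_2)$ according to (4.2). If $Zx=g$, then the second block of $V^Tx$ is mapped by $\tilde Z$ to $\tilde g:=g_2-J_1g_1$. Hence $\|Z^+g\|\ge\|\tilde Z^+\tilde g\|$.

Given $\mathcal F$, the vector $\tilde g$ is centered Gaussian with covariance $I+J_1J_1^T$ and is independent of $\tilde Z$. Therefore

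$$\mathbb P(\mathcal H_t\mid\mathcal F)\ge\mathbb P(\chi_{k-q}>t\chi_{r+1}).$$

The ratio $\mathbb P(\chi_{r+1}<x)/x^{r+1}$ is bounded and has a positive limit as $x\downarrow0$. Dominated convergence gives

$$\liminf_{t\to\infty}\mathbb P(\mathcal E\mid\mathcal H_t)\ge\frac12\,\frac{\mathbb E\chi_{k-q}^{r+1}}{\mathbb E\chi_k^{r+1}}=\frac12\prod_{j=0}^{(r-1)/2}\frac{k-q+2j}{k+2j}\ge2^{-(r+3)/2}.\tag{4.3}$$

*Estimate from above.* Safety gives

$$\mathbb P(\mathcal E\mid\mathcal H_t)\le\delta+\mathbb P(\|\hat Z\|>4\mid\mathcal H_t)+\mathbb P(\lambda^\sharp>0\mid\mathcal H_t).$$

For the second term, fix $g$ and rotate it to a multiple of $e_1$. Then $W=W'+Ye_1e_1^T$, where $Y$ is the squared distance from the first row of $Z$ to the span of the others, and $Y$ is independent of $W'$. The event $\mathcal H_t$ is $\{Y<\|g\|^2/t^2\}$, while $\|W\|$ increases with $Y$. So the second term is at most $e^{-2\bar n}$.

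For the third term, $\lambda^\sharp>0$ forces $\|\lambda^\sharp\|\le\mathbf 1^T\lambda^\sharp=\sqrt m$. This bounds $\|W^{-1}e_1\|$ independently of $t$. But $\mathbb P(\|g\|>\sqrt t)=o(\mathbb P(\mathcal H_t))$, so $\|Z^+\|\to\infty$ in conditional probability. The conditional law of $W$ is orthogonally invariant, so the eigenvector $\omega$ of its least eigenvalue is uniform on the sphere, up to sign. Since $\|W^{-1}e_1\|\ge\|Z^+\|^2|\omega_1|$, the third term tends to zero.

Comparison with (4.3) gives $2^{-(r+3)/2}\le2^{-r}+e^{-2\bar n}$, which is false for $r\ge7$. □

### 4.3 Dependence on the Dimension of $\Lambda$

We first show that a simple count is hard to compute. For $i\le r$, put

$$Y_i:=1/(W^{-1})_{ii},\qquad S:=\#\{i\le r:\ Y_i>r\}.$$

Let $\mathbb P_0$ be the Gaussian law of $Z$. With $c:=200$, let $\mathbb P_1$ have density proportional to $(\det W)^{c/2}$ relative to $\mathbb P_0$. Under $\mathbb P_1$, the matrix $W$ is Wishart with $\bar n+c$ degrees of freedom.

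**Lemma 4.2** *There are absolute constants $r_0$ and $c_1>0$ such that the following holds for $r\ge r_0$. A procedure that outputs $S$ with probability at least $0.71$ under both $\mathbb P_0$ and $\mathbb P_1$ must make at least $c_1\bar n$ products with $Z$ and $Z^T$.*

***Proof*** We show that $S$ distinguishes the two laws, while a few products do not.

Each $Y_i$ has law $\chi^2_{r+1}$ under $\mathbb P_0$ and $\chi^2_{r+c+1}$ under $\mathbb P_1$. If $f_\nu$ denotes the $\chi^2_\nu$ density, then

$$\mathbb P(\chi^2_{\nu+2}>r)-\mathbb P(\chi^2_\nu>r)=2f_{\nu+2}(r).$$

By Stirling's formula, the two means of $S$ differ by $(1+o(1))\,c\sqrt{r/(4\pi)}$. For large $r$ this exceeds $50\sqrt r$.

For $i\ne j$, the inverse of the corresponding $2\times2$ block of $W^{-1}$ is Wishart with $\nu\ge r+2$ degrees of freedom. Its diagonal entries $V_i,V_j\sim\chi^2_\nu$ and its correlation coefficient $\varrho$ are independent, and $\mathbb E\varrho^4=3/(\nu(\nu+2))$. Moreover,

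$$(Y_i,Y_j)=(1-\varrho^2)(V_i,V_j).$$

So the indicators of $Y_i>r$ and $Y_j>r$ have covariance $\operatorname{Var}\varphi(\varrho)$, where $\varphi(x):=\mathbb P((1-x^2)\chi_\nu^2>r)$.

Stirling's bound gives $xf_\nu(x)\le\sqrt{\nu/(4\pi)}$. Hence $|\varphi(\varrho)-\varphi(0)|\le\sqrt\nu\,\varrho^2$ when $\varrho^2\le1/2$, and this inequality is trivial otherwise. The covariance is thus at most $3/r$, and $\operatorname{Var}S\le4r$ under both laws.

By Chebyshev's inequality, comparing $S$ with the midpoint of its two means identifies the law with error below $0.01$. The procedure therefore identifies the law with probability at least $0.7$ in each case. Its two output distributions are at total variation distance at least $0.4$.

Suppose now that it makes $q\le k/2$ products, and apply Lemma 4.1 under $\mathbb P_0$. Write $\tilde Z=\tilde W^{1/2}O$ with $\tilde W:=\tilde Z\tilde Z^T$. The factors $\tilde W$ and $O$ are independent. By (4.2),

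$$\det W=\Xi\det\tilde W,$$

where $\Xi$ depends only on $\mathcal F$ and $O$. Thus $\det\tilde W$ is independent of $(\mathcal F,\Xi)$.

It follows that the density of $\mathbb P_1$ on $\mathcal F$ is $\mathbb E[X\mid\mathcal F]$, where $X:=\Xi^{c/2}/\mathbb E\,\Xi^{c/2}$. It also follows that

$$\mathbb E\,\Xi^t=\frac{\mathbb E(\det W)^t}{\mathbb E(\det\tilde W)^t}=\prod_{i=0}^{q-1}\mathbb E(\chi^2_{\bar n-i})^t.$$

Consequently,

$$\mathbb EX^2=\prod_{i=0}^{q-1}\ \prod_{j=0}^{c/2-1}\frac{\bar n-i+c+2j}{\bar n-i+2j}\le e^{c^2q/\bar n}.$$

The total variation distance on $\mathcal F$ is at most $\frac12(e^{c^2q/\bar n}-1)^{1/2}$. This can reach $0.4$ only if $q=\Omega(\bar n)$. If instead $q>k/2$, then $q>\bar n/4$. □

We now encode $S$ in the essential rows of a projection problem. A summation tree represents a simplex with only a logarithmic loss in conditioning.

**Proposition 4.2** *Let $r$ be a sufficiently large power of two, $\ell\ge\log_2r$, and $\delta\le2^{-7}$. There is a family of $(\mu,R,r-1)$-regular instances with*

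$$m\le3\bar n,\qquad L=400,\qquad R=10\sqrt m,\qquad\mu=\Theta(\ell^{-2})$$

*with the following property. Put $\gamma:=1/(72\ell r^3)$. If a $\delta$-safe rule lists all rows of margin at least $\gamma$ within $q$ products with probability at least $3/4$ on every member, then $q=\Omega(\ell r)$.*

***Proof*** *The instances.* Define

$$K:=\begin{pmatrix}sI&\hat Z^T\\ \hat Z&0\end{pmatrix},\qquad\theta:=\frac1{36\ell}.$$

Let $E^T$ select the first $r$ coordinates of the second block. Suppose that $Z$ is good. The eigenvalues of $K$ are $s$ and $(s\pm\sqrt{s^2+4\sigma_i^2})/2$, where the $\sigma_i$ are the singular values of $\hat Z$. Hence $\|K\|\le5$ and $\|K^{-1}\|\le2/s$. The matrix $H:=-sE^TK^{-1}E$ is the leading $r\times r$ block of $s^2(\hat Z\hat Z^T)^{-1}$. So $\|H\|\le1$ and $H_{ii}=\theta r/Y_i$.

The dual variable is $\lambda=(\alpha,\omega,\zeta)$, with $\omega\in\mathbb R^{\bar n+k}$ and $\zeta\in\mathbb R^r$. The block $\alpha$ is indexed by the nodes of a complete binary tree with $r$ leaves, and $a$ denotes its restriction to the leaves. Writing $\xi:=\omega-3\cdot\mathbf 1$, let $B\lambda=b$ be the system

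$$\alpha_{\rm root}=1,\qquad\alpha_v=\alpha_{v'}+\alpha_{v''}\quad\text{for each node }v\text{ with children }v',v'',\tag{4.4a}$$

$$K\xi+sEa=0,\tag{4.4b}$$

$$\zeta+E^T\xi+8a=(8+\theta)\mathbf 1.\tag{4.4c}$$

Summing the norms of the blocks gives $\|B\|\le20$. Take $A:=B^T$, $y:=-b$, $l:=0$ and $u:=R\mathbf 1$, and let $\mathcal X$ be the whole space. With $\lambda_-$ denoting the negative part of $\lambda$,

$$D(\lambda)=\tfrac12\|B\lambda-b\|^2+R\|\lambda_-\|_1-\tfrac12\|b\|^2.\tag{4.5}$$

*The multiplier set.* For $\alpha\ge0$, equation (4.4a) says that $a$ lies in the unit simplex, and $a$ determines $\alpha$. Then (4.4b) gives $\|\xi\|\le2$, so $\omega>0$. Equation (4.4c) gives

$$\zeta=(8+\theta)\mathbf 1-(H+8I)a.$$

The uniform vector $a$ makes $\zeta$ positive. Hence $\Lambda=\{\lambda\ge0:B\lambda=b\}$. This set has dimension at most $r-1$ and lies in $\mathcal B(R)$.

If $\zeta_i\le0$, then $a_i>7/8$, so this happens for at most one $i$. In that case we *repair* the point by moving mass from leaf $i$ to its sibling. This raises $\zeta_i$ at rate at least $6$. Since $\zeta_i\ge-1$, it reaches zero after a mass of at most $|\zeta_i|/6\le1/6$ has moved. At that point $a_i>7/8$ still, so the point lies in $\Lambda$. Only two entries of $\alpha$ have changed, and $\lambda$ has moved by $O(|\zeta_i|)$.

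On the simplex, $\zeta_i$ is smallest at $a=e_i$, where it equals $\theta(1-r/Y_i)$. If $Y_i>r$, the row of $\zeta_i$ therefore has at least this margin. If $Y_i\le r$, repairing the point with $a=e_i$ shows that the row is not essential.

*Growth.* Let $\lambda\ge0$ and $\varepsilon:=\|B\lambda-b\|$. Set the root to $1$. Working down the tree, rescale each pair of children so that they sum to the new value of their parent, splitting equally if both are zero.

The two changes in a pair have the same sign. Their sum is the change at the parent plus the residual of its equation. Thus the norm of the change on a level is at most that on the preceding level plus the norm of the residuals there. By the Cauchy–Schwarz inequality, $\alpha$ moves by at most $(1+\log_2r)\varepsilon=O(\ell\varepsilon)$.

Next recompute $\xi$ and $\zeta$ from (4.4b) and (4.4c). They move by $O(\ell\varepsilon)$, because $\|K^{-1}\|\le12\ell$ and $s\|K^{-1}\|\le2$. A negative entry of the new $\zeta$ has size $O(\ell\varepsilon)$, so a repair costs another $O(\ell\varepsilon)$.

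Applying this to the positive part of an arbitrary $\lambda$ gives

$$\operatorname{dist}(\lambda,\Lambda)=O(\ell)\,\big(\|B\lambda-b\|+\|\lambda_-\|\big).$$

If $\operatorname{dist}(\lambda,\Lambda)\le R$, then $\|\lambda_-\|\le R$, and so $R\|\lambda_-\|_1\ge\|\lambda_-\|^2$. Now (4.5) yields (2.1) with $\mu=\Theta(\ell^{-2})$. The instances with good $Z$ form the family.

*Reduction.* Under both $\mathbb P_0$ and $\mathbb P_1$, with probability $1-o(1)$ as $r\to\infty$, uniformly in $\ell$, the matrix $Z$ is good and $|Y_i-r|\ge r^{-2}$ for all $i\le r$. This follows from the bounds behind (4.1) and the fact that the densities of the $Y_i$ are at most $1$.

On this event, each $\zeta$-row either is nonessential or has margin at least $\gamma$. The number of listed $\zeta$-rows therefore equals $S$ with probability at least $3/4-\delta-o(1)\ge0.71$.

Forming $y$ takes two products with $Z$ or $Z^T$, and so does each product with $A$ or $A^T$. Lemma 4.2 gives $2q+2\ge c_1\ell r$. □

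**Theorem 4.1** *There are absolute constants $C,c_0>0$ with the following property. Let $0<\delta\le2^{-7}$, let $d\ge0$ be an integer, and let $\kappa\ge C\log^2(d+2)$. There are $L,R,\gamma$ and a family of $(L/\kappa,R,d)$-regular instances with*

$$m=O\big(\sqrt\kappa\,(d+\log(1/\delta))\big),\qquad M\le m^C,$$

*for which the following holds. If a $\delta$-safe rule lists all rows of margin at least $\gamma$ within $q$ products with probability at least $3/4$ on every member, then*

$$q\ge c_0\sqrt\kappa\,\big(d+\log(1/\delta)\big).$$

***Proof*** Let $\ell$ be the integer part of a sufficiently small absolute multiple of $\sqrt\kappa$. Suppose first that $d$ is at most $\log(1/\delta)$ or at most a suitable absolute constant. Then apply Proposition 4.1, with $r$ the largest odd integer not exceeding $\log_2(1/\delta)$.

Otherwise apply Proposition 4.2, with $r$ the largest power of two not exceeding $d$. The assumption on $\kappa$ ensures that $\ell\ge\log_2r$.

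Regularity is preserved when $\mu$ is decreased or $d$ is increased. In both families, all terms of (2.2) are polynomial in $m$. □

***Remark 4.1*** The two terms have different causes. Proposition 4.2 uses safety only on regular instances, so the term $d\sqrt\kappa$ remains even if the rule may trust $\mu$, $R$ and $d$. Proposition 4.1 uses safety on nearly singular instances, so the term $\sqrt\kappa\log(1/\delta)$ is the cost of not trusting them.

## 5 Conclusion

For regular instances with $M$ polynomial in $m$, and in the parameter range of Theorem 4.1, the worst-case number of products needed to certify the essential constraints is $\sqrt\kappa\,(d+\log(1/\delta))$, up to a factor $O(\log^2m)$. Dual degeneracy does not enter the bound for computing one multiplier, but its dimension multiplies the cost of certifying which multipliers are nonzero.

Our results count products only. Algorithm 1 also solves explicit convex subproblems exactly, its constants have not been optimized, and we make no claim about practical running time. Closing the logarithmic gap and treating unbounded $\Lambda$ remain open.
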